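# Global Convergence Threshold and Cycles of Every Large Period in the Adam Optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bock and Weiß showed that batch Adam has 2-limit-cycles on scalar quadratics and therefore need not converge. They left open where convergence is lost and whether longer cycles exist. We address both questions, with bias correction included. On every strictly convex quadratic, in any dimension, we prove that Adam converges from all initial states exactly up to and including the local stability threshold. This holds for $\beta_2>\beta_1^2$, and for $\beta_2>\beta_1^4$ in the version of Kingma and Ba. Above the threshold almost every orbit fails to converge. For $\beta_2$ near 1 and small $\varepsilon$ we then prove that Adam is chaotic on scalar quadratics. The autonomous map has cycles of every large period and positive entropy, and the bias-corrected algorithm, started with zero moments, realizes every sufficiently sparse sequence of spike times. This includes $f(w)=\frac12w^2$ with all default hyperparameters.

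## 1 Introduction

Adam [1] is a standard method for training neural networks, but its dynamics are only partly understood even for quadratic objectives. Bock and Weiß [2] proved local convergence below an explicit bound on the learning rate. In [3], extending [4], they constructed 2-cycles for $f(w)=\frac12cw^2$ for small $\varepsilon$ and all but one value of $c$, and concluded that Adam is not globally convergent. Their experiments placed the first bifurcation at the bound of [2] and showed apparently chaotic motion, but neither observation was proved.

Several results have appeared since.

- Dereich, Jentzen and Riekert [5] prove global convergence for sufficiently small learning rates.
- For RMSProp ($\beta_1=0$), Loh et al. [6], building on a theorem of Dimitrieski et al., find the exact threshold of global convergence on quadratics. Their evidence for chaos is numerical.
- For Adam without bias correction on rank-one quadratics, Fong and Yang [7] give the 2-cycle for all learning rates above the threshold. With an adaptive Lyapunov function they show that, for $\beta_2>\beta_1^2$, orbits return close to the edge of stability. They also find 4-cycles for $\varepsilon=0$, $\beta_1\ge\sqrt2-1$ and $\beta_2\le\beta_1^2$.

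We go beyond this work in two directions. Theorem 1 gives the exact range of global convergence with momentum and bias correction, for an arbitrary positive definite Hessian. This does not reduce to the scalar case, because Adam does not commute with rotations. Theorems 2 and 3 replace a single short cycle by cycles of all large periods and by orbits with freely prescribed spike times. To our knowledge this is the first proof of chaos for Adam on a quadratic.

Section 2 defines the algorithm and lists the steps of the proof. Section 3 treats the threshold and Section 4 the cycles. Section 5 verifies the default hyperparameters by a short interval calculation, and Section 6 discusses what remains open.

*Notation:* Squares, roots and quotients of vectors are componentwise. We write $|\cdot|$ for the Euclidean norm, and $A\succeq B$ if $A-B$ is positive semidefinite. To *clamp* a number to an interval is to replace it by the nearest point of that interval.

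## 2 Outline of the Proof

### 2.1 Definition of the Algorithm

Let $f(w)=\frac12w^\top Cw$ on $\mathbb R^n$, where $C$ is symmetric positive definite with largest eigenvalue $c$. Let $\alpha,\varepsilon>0$ and $0<\beta_1,\beta_2<1$. From a state $x_0=(m_0,v_0,w_0)$ with $v_0\ge0$, Adam computes
$$m_t=\beta_1m_{t-1}+(1-\beta_1)Cw_{t-1},\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)(Cw_{t-1})^2 .$$
With $h_t=\sqrt{1-\beta_2^t}/(1-\beta_1^t)$, it then applies one of the updates
$$\text{(I)}\quad w_t=w_{t-1}-\frac{\alpha h_tm_t}{\sqrt{v_t+\varepsilon}},\qquad\quad \text{(O)}\quad w_t=w_{t-1}-\frac{\alpha h_tm_t}{\sqrt{v_t}+\varepsilon\sqrt{1-\beta_2^t}} .$$
Variant (I) is that of [3], and (O) is that of [1]. Replacing $\beta_1^t$ and $\beta_2^t$ by 0 gives Adam without bias correction, an autonomous map $\bar T$.

Put $(\bar\varepsilon,\theta)=(\sqrt\varepsilon,\beta_2)$ for (I) and $(\bar\varepsilon,\theta)=(\varepsilon,\sqrt{\beta_2})$ for (O). Write
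$$\beta=\beta_1,\qquad\gamma=\beta_2,\qquad K=\frac{\alpha c(1-\beta_1)}{\bar\varepsilon},\qquad\delta=\frac1K,\qquad k_*=2(1+\beta_1).$$
The local convergence condition of [2] is $K<k_*$.

Let $L=\alpha(1-\beta)/\sqrt{1-\gamma}$ and $H=C/c$. We measure $w$, $m$ and $v$ in the units $L$, $(1-\beta)cL$ and $(1-\gamma)c^2L^2$. The iteration becomes
$$m_t=\beta m_{t-1}+Hw_{t-1},\quad v_t=\gamma v_{t-1}+(Hw_{t-1})^2,\quad w_t=w_{t-1}-\frac{m_t}{\sigma_t(v_t)}. \tag{1}$$
Without bias correction, $\sigma_t(v)$ equals $\sigma(v)=\sqrt{v+\delta^2}$ for (I) and $\sigma(v)=\sqrt v+\delta$ for (O). With bias correction,
$$\sup_{v\ge0}\left|\frac{\sigma(v)}{\sigma_t(v)}-1\right|=O(\rho^t),\qquad\rho=\max(\beta,\theta). \tag{2}$$
In both variants $\sigma$ is strictly increasing, $\sigma(0)=\delta$, and
$$\sqrt v\le\sigma(v)\le\sqrt v+\delta,\qquad\sigma(\gamma v)\ge\sqrt\gamma\,\sigma(v),\qquad\sigma(\gamma v)-\delta\ge\theta(\sigma(v)-\delta). \tag{3}$$
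For (I), the last inequality follows from concavity.

### 2.2 Steps of the Proof

1. We derive an exact energy identity.
2. The identity gives global convergence for $K\le k_*$.
3. A cone argument gives non-convergence almost everywhere for $K>k_*$.
4. In the scalar case we fix a box $B$ of states at the start of a spike. Under a finite-time condition (S), orbits from two opposite faces of $B$ wind around the minimizer by different amounts.
5. This difference forces returns to $B$ at every large time.
6. Chaining the returns gives cycles and prescribed spike times.
7. We transfer the cycles to the bias-corrected iteration.
8. We verify (S) for every $\beta_1$ when $\beta_2$ is near 1.

The general tools are classical. Step 3 is the usual stable manifold argument (compare [8] and [6, Theorem 4.5]). Step 4 uses Sturm comparison of Prüfer angles, and Step 7 is the Lyapunov–Perron method. Step 6 follows the ideas of coding by return times [9], covering relations [10] and stretching along paths [11].

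## 3 The Threshold for Global Convergence in Adam

**Step 1.** Put $q_t=m_{t+1}+m_t$ and $\Delta_t=w_{t-1}-w_t$. The first equation of (1) gives
$$q_t-\beta q_{t-1}=H(w_t+w_{t-1}),\qquad q_t+\beta q_{t-1}=k_*m_t-H\Delta_t. \tag{4}$$
Let $D$ be symmetric positive definite, and write $k_*m_t-H\Delta_t=D\Delta_t+e$. Pairing the two equations of (4) through $D^{-1}$ gives
$$w_t^\top Hw_t+q_t^\top D^{-1}q_t=w_{t-1}^\top Hw_{t-1}+\beta^2q_{t-1}^\top D^{-1}q_{t-1}+(q_t-\beta q_{t-1})^\top D^{-1}e. \tag{5}$$

**Step 2.** Assume $K\le k_*$ and $\beta^2<\theta$, and fix an orbit. Define
$$D_t=k_*\operatorname{diag}(\sigma(v_t)-\delta)+(k_*\delta I-H)+k_*\theta^tI. \tag{6}$$
All three terms are positive semidefinite, since $k_*\delta\ge1=\lambda_{\max}(H)$. By (3) and $v_t\ge\gamma v_{t-1}$,
$$D_t\succeq\theta D_{t-1},\qquad D_t\succeq k_*\theta^tI .$$
In particular $D_t^{-1}\preceq\theta^{-1}D_{t-1}^{-1}$. For $D=D_t$ the error in (5) is
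$$e_t=k_*\Bigl(1-\frac{\sigma(v_t)+\theta^t}{\sigma_t(v_t)}\Bigr)m_t,$$
taken componentwise, and (2) gives $|e_t|=O(\rho^t)|m_t|$.

Put
$$E_t=w_t^\top Hw_t+q_t^\top D_t^{-1}q_t,\qquad M_t=1+\max_{j\le t}E_j,\qquad\nu=\rho/\sqrt\theta<1 .$$
The recursion for $m_t$ gives $|m_t|=O(\sqrt{M_t})$. The last term of (5) is therefore at most
$$\bigl(\sqrt{E_t}+\sqrt{E_{t-1}}\bigr)\,|D_t^{-1/2}e_t|=O(\nu^t)M_t .$$
Hence
$$E_t\le E_{t-1}-\Bigl(1-\frac{\beta^2}\theta\Bigr)q_{t-1}^\top D_{t-1}^{-1}q_{t-1}+O(\nu^t)M_t. \tag{7}$$
It follows that $M_t\le M_{t-1}+O(\nu^t)M_t$, so $M_t$ is bounded. Then $w_t$, $m_t$, $v_t$ and $D_t$ are bounded, and summing (7) gives $q_t\to0$.

By (4), $w_t+w_{t-1}\to0$ and $D_t\Delta_t\to0$. Thus $D_tw_{t-1}\to0$. Let $w$ be an accumulation point of $(w_t)$. Since $v_t\ge(Hw_{t-1})^2$, the decomposition (6) gives
$$w^\top(k_*\delta I-H)w=0,\qquad\bigl(\sigma((Hw)_i^2)-\delta\bigr)w_i^2=0\quad\text{for every coordinate }i .$$
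The first equation implies $Hw=k_*\delta w$, and the second then forces $w=0$. So $w_t\to0$, and (1) gives $x_t\to0$.

**Step 3.** Assume $K>k_*$. If $w_t$ converges to some $w$, then $v_t$ is bounded and $m_t=\sigma_t(v_t)\Delta_t\to0$. Also $m_t\to Hw/(1-\beta)$, so $w=0$ and $x_t\to0$. We show that the initial states with $x_t\to0$ form a null set.

Write $y=(m,w)$ and $u=\sqrt v$. Let $A(k)$ be the linear map $(m,w)\mapsto(m',w-km')$, where $m'=\beta m+Hw$. Then
$$y_t=A(K)y_{t-1}+R_t,\qquad R_t=\bigl(0,\ (K-1/\sigma_t(v_t))\,m_t\bigr).$$
Along a top eigenvector of $H$, the characteristic polynomial of $A(K)$ is $\lambda^2-(1+\beta-K)\lambda+\beta$. It is negative at $-1$, so there is an eigenvalue below $-1$.

Split $y=y^++y^-$ according to the eigenvalues of modulus $>1$ and $\le1$. Choose $\kappa>0$ and a norm $\|y\|=\max(\|y^+\|,\|y^-\|)\ge|w|$ with
$$\|A(K)y^+\|\ge(1+3\kappa)\|y^+\|,\qquad\|A(K)y^-\|\le(1+\kappa)\|y^-\| .$$
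Measure the distance between two states by $d=\max(\|y-\tilde y\|,\kappa|u-\tilde u|)$. One step increases $|u-\tilde u|$ by at most $|w-\tilde w|$.

Both factors in $R_t$ are Lipschitz functions of $(y_{t-1},u_{t-1})$, uniformly in $t$. Both are small near the origin when $t$ is large. So there is a compact neighbourhood of the origin on which $R_t$ has Lipschitz constant at most $\kappa$ for all large $t$. There, the equality $\|y^+-\tilde y^+\|=d$ is preserved by a step, and $d$ then grows by a factor of at least $1+2\kappa$.

For large $\ell$, consider the closed set of states whose orbit from time $\ell$ stays in this neighbourhood. It cannot contain two states that differ only in $y^+$, so it is null by Fubini's theorem. Each step of (1) maps $\{v>0\}$ smoothly into itself with Jacobian determinant $(\beta\gamma)^n\ne0$. Preimages of null sets are therefore null, and the union over $\ell$ is null as well.

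Steps 2 and 3 prove the following theorem.

**Theorem 1.** *Let $f(w)=\frac12w^\top Cw$ with $C$ symmetric positive definite. Consider Adam with or without bias correction.*

*(a) Assume $\beta_2>\beta_1^2$ in variant (I), or $\beta_2>\beta_1^4$ in variant (O). Then Adam converges to the minimizer from every initial state if and only if*
$$\frac{\alpha\,\lambda_{\max}(C)}{\bar\varepsilon}\,(1-\beta_1)\le2(1+\beta_1). \tag{8}$$

*(b) For all $\beta_1,\beta_2\in(0,1)$, if (8) fails, then $w_t$ has no limit for Lebesgue-almost every initial state $(m_0,v_0,w_0)$.*

**Remark.** The condition $\beta_2>\beta_1^4$ is a discrete counterpart of the condition $b\le4a$ for the Adam differential equation in [12]. It is nearly sharp for $\beta_1$ near 1, as a 4-cycle in the spirit of [7] shows. Take variant (O) with $n=1$ and no bias correction, and suppose that
$$\sqrt\gamma<\frac{\beta^2+2\beta-1}{1+2\beta-\beta^2}=\beta^2-\frac{(1-\beta)^3(1+\beta)}{1+2\beta-\beta^2}.$$
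Set
$$\delta=\frac{\beta-\sqrt\gamma}{(1+\beta^2)(1-\sqrt\gamma)},\qquad a=\sqrt{1-\gamma^2}\,\Bigl(\frac1{1+\beta^2}-\delta\Bigr).$$
Then $K<k_*$. Substitution in (1) shows that the state $\bigl(\frac a{1+\beta^2},\frac{a^2}{1-\gamma^2},0\bigr)$ lies on a 4-cycle with weights $0,-a,0,a$. For $\beta_1=0.9$, the equivalence in (a) therefore holds for $\beta_2>0.6561$ and fails for $\beta_2\le0.6545$.

## 4 Existence of Cycles of Every Large Period in Adam

From now on $n=1$, so $H=1$. Put $k_t=1/\sigma_t(v_t)$ and $d_t=k_*/k_t-1$. From (1) and (4) we obtain
$$m_{t+1}=(1+\beta-k_t)m_t-\beta m_{t-1},\qquad w_t=m_{t+1}-\beta m_t, \tag{9}$$
$$q_t^2+d_tw_t^2=\beta^2q_{t-1}^2+d_tw_{t-1}^2. \tag{10}$$
These identities do not use the update rule for $v_t$. Equation (9) implies a growth property.

**(G)** If $k_t\ge k_*$, $m_t\neq0$ and $|m_t|\ge|m_{t-1}|$, then $m_{t+1}$ and $w_t$ have the sign opposite to $m_t$, and
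$$|w_t|\ge|m_{t+1}|\ge(k_t-1-2\beta)|m_t|\ge|m_t| .$$

Once (G) applies, it keeps applying as long as $k_t\ge k_*$.

Let $\gamma\ge0.99$, $10\delta\le\mu\le10^{-3}$ and $\mu<s_1<s_2\le\frac12$. Define the compact convex set
$$B=\{(m,v,w):\ s_1\le w\le s_2,\ -2\mu w\le m\le0,\ 0\le v\le\mu^2\}.$$
A visit to $B$ is a spike: the weight is large while both moments are still small. The *faces* of $B$ are its subsets $w=s_1$ and $w=s_2$.

**Condition (S).** There are $V>0$, integers $11\le p\le t_0$, and a labelling $B_+,B_-$ of the faces, such that the orbits of $\bar T$ satisfy the following.

- **(S1)** If $x_0\in B$, then $k_t\le1+\beta$ for $2\le t\le t_0$.
- **(S2)** If $x_0\in B$, then $\max(|m_{t_0}|,|w_{t_0}|)\cdot\max(1,v_{t_0})\le\mu(1-\gamma)^{3/2}/100$.
- **(S3)** If $x_0\in B_+$, then $v_p\ge(1+\mu)V$. If $x_0\in B_-$, then $v_t\le\gamma^tV$ for $0\le t\le t_0$.

We assume (S) in Steps 4–6.

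**Step 4.** Put $\eta=\mu\sqrt{1-\gamma}/2\le0.05\mu$. We first suppress the next spike. For $x_0\in B$, without bias correction, we replace the update of $v$ by the *clipped* update
$$v_{t+1}=\gamma v_t+\min(w_t^2,\eta^2)\qquad(t\ge t_0). \tag{11}$$
Then, for $t\ge t_0$,
$$v_t\le\gamma^{t-t_0}v_{t_0}+\mu^2/4,\qquad v_{t+1}\le\max(v_t,\mu^2/4). \tag{12}$$
Let $\tau$ be the first time after $t_0$ with $k_\tau>k_*$. By (12) it exists, and $k_t>k_*$ for all $t\ge\tau$.

*The orbit stays small until time $\tau$.* Let $R=\max(1,\sqrt{v_{t_0}})$ and $\zeta=\max(|m_{t_0}|,|w_{t_0}|)$. For $t_0\le t<\tau$ we have $k_t<4$, so $v_t>0.06$. By (12),
$$(1-\gamma)(t-t_0)\le\ln(17R^2)\le3R .$$
Thus $\tau-t_0\le4R/(1-\gamma)$.

On the same time interval $d_t$ is nonnegative and nonincreasing. By (10), $q_t^2+d_tw_t^2$ is nonincreasing too. Since $|q_{t_0}|\le3\zeta$ and $d_{t_0}\le5R$, we get $|q_t|\le4R\zeta$. Now $|m_{t+1}|\le|m_t|+|q_t|$ and (S2) give
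$$|m_t|\le\frac{17R^2\zeta}{1-\gamma}<\frac\eta2\qquad(t_0\le t\le\tau).$$
Fix $t_1$ so large that $t_1\ge\tau+p$ and $\gamma^{t_1-t_0}v_{t_0}<\mu^2/4$ for all $x_0\in B$.

*The two faces wind by different amounts.* Put $z_t=(-1)^{t-1}m_t$. Then $z_1>0$ and
$$z_{t+1}=(k_t-1-\beta)z_t-\beta z_{t-1},$$
so the vector $(z_{t+1},z_t)$ never vanishes. For $|\varphi|<\pi/2$ define
$$\psi_k(\varphi)=\operatorname{arccot}(k-1-\beta-\beta\tan\varphi)\in(0,\pi).$$
Extend this to $\mathbb R$ by continuity and by $\psi_k(\varphi+\pi)=\psi_k(\varphi)+\pi$. The polar angles of $(z_{t+1},z_t)$ can be chosen so that $|\varphi_0|<\pi/2$ and $\varphi_t=\psi_{k_t}(\varphi_{t-1})$. They depend continuously on $x_0$.

The function $\psi_k(\varphi)$ is increasing in $\varphi$ and nonincreasing in $k$. For every integer $j$:

- (i) $\psi_k(j\pi)>j\pi$ for all $k$;
- (ii) $\psi_k(j\pi/2)\ge(j+1)\pi/2$ if $k\le1+\beta$;
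- (iii) $\psi_k(j\pi+\pi/4)\le j\pi+\pi/4$ if $k\ge k_*$.

Take one orbit from each of $B_+$ and $B_-$, and mark them by superscripts. By (S1), (ii) and $\varphi_1^+>0$,
$$\varphi_p^+\ge5\pi>\varphi_0^-+4\pi .$$
For $1\le t<\tau^-$ we have
$$v^+_{p+t}\ge(1+\mu)\gamma^tV\ge v_t^- .$$
For $t\le t_0$ the second inequality follows from (S3). For $t>t_0$ it follows from (S3), (12) and $v_t^->0.06$, which give $\gamma^tV\ge(1-5\mu^2)v_t^-$.

Thus $k^+_{p+t}\le k^-_t$, and monotonicity gives $\varphi^+_{p+t}>\varphi_t^-+4\pi$ up to $t=\tau^--1$. Afterwards $\varphi^+$ loses less than $\pi$ by (i), and $\varphi^-$ gains less than $\pi$ by (iii). Hence $\varphi^+_{t_1}>\varphi^-_{t_1}+2\pi$.

Since the faces are compact, there is an integer $j$ for which the following hold.

- **(P1)** On $B$, $v_t>\mu^2$ for $1\le t\le t_0$, and $\gamma^{t_1-t_0}v_{t_0}<\mu^2/4$.
- **(P2)** For each $x_0\in B$ there is $\tau\in(t_0,t_1]$ with $|m_t|<\eta/2$ for $t_0\le t\le\tau$, and $k_t>k_*$ for $\tau\le t\le t_1$.
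- **(P3)** $\varphi_{t_1}<j\pi$ on $B_-$, and $\varphi_{t_1}>(j+1)\pi$ on $B_+$.

Now allow bias correction, with the clock started at time $\ell$, so that $k_t=1/\sigma_{\ell+t}(v_t)$. Let $\ell=\infty$ denote the uncorrected case. Properties (P1)–(P3) are strict inequalities involving finitely many steps. By (2) and compactness of $B$, they hold for all $\ell\in[\ell_0,\infty]$ once $\ell_0$ is large. For the same reason, $|(m_{t_1},m_{t_1+1})|$ has a positive lower bound independent of $x_0$ and $\ell\ge\ell_0$. We also choose $\ell_0$ so that $\sigma/\sigma_t\ge0.99$ for $t\ge\ell_0$.

**Step 5.** We now permit a spike at a prescribed time and remove the clipping.

**Lemma 1.** *There is $N_0$ such that, for all $N\ge N_0$ and $\ell\in[\ell_0,\infty]$, there is a continuous function $F:B\to[0,1]$ with these properties.*

*(a) $F=0$ on one face and $F=1$ on the other.*

*(b) If $F(x_0)\in[s_1,s_2]$, then the true orbit started at $x_0$ at clock time $\ell$ first returns to $B$ after exactly $N$ steps. Moreover $w_N=F(x_0)$, and $|w_t|\le0.6\mu$ for $t_0\le t<N$.*

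*Proof.* For $t_0\le t<N$, replace $\eta$ in (11) by
$$\eta_t=\max(\eta,\ 1.2\mu\,2^{t-N})\le0.6\mu .$$
Choose $N_0\ge t_1+2$ with $1.2\mu\,2^{t_1-N_0}\le\eta$. Nothing changes up to time $t_1$, so (P1)–(P3) remain valid. For $t_1\le t\le N$,
$$v_t\le\Bigl(\frac14+\frac14+0.48\Bigr)\mu^2<\mu^2,\qquad k_t\ge\frac{0.99}{\mu+\delta}\ge\frac{0.9}\mu .$$
On this time interval the growth factor in (G) is at least $\Lambda=0.89/\mu$.

If $\varphi_{t_1}$ equals $j\pi$ or $(j+1)\pi$, then $m_{t_1}=0$, and (G) applies from time $t_1+1$ on. After increasing $N_0$ we have
$$|w_N|\ge\Lambda^{N-t_1}|m_{t_1+1}|\ge1 .$$
The sign of $w_N$ is $(-1)^{N+j}$ on the first level set and the opposite on the second.

Where $j\pi\le\varphi_{t_1}\le(j+1)\pi$, let $F$ be $w_N$ clamped to $[0,1]$. On each of the two remaining parts of $B$, extend $F$ by the corresponding constant, 0 or 1. Then $F$ is continuous, and (P3) gives (a).

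Suppose $F(x_0)\in[s_1,s_2]$, so that $w_N=F(x_0)$. Let $i$ be the first index after $\tau$ with $|m_i|>|m_{i-1}|$. By (P2), $|m_t|<\eta/2$ for $t_0\le t<i$. Since $w_N>\eta$, we have $i\le N+1$. Property (G) applies at the times $i,\dots,N$, so $w_N\le\frac12$ gives
$$|m_t|\le\tfrac12\Lambda^{-(N+1-\max(t,t_1))}\qquad(i\le t\le N).$$
We use $|w_t|\le|m_t|+|m_{t+1}|$ to check that $|w_t|\le\eta_t$ for $t_0\le t<N$.

- If $t\le i-2$, then $|w_t|<\eta$.
- If $i-1\le t\le N-2$, then $|w_t|\le2|m_{t+1}|\le\Lambda^{-(N-\max(t,t_1))}\le\eta_t$, because $(2/\Lambda)^2\le1.2\mu$.
- If $t=N-1\ge i-1$, then $|w_t|\le\frac1{2\Lambda}+\max\bigl(\frac\eta2,\frac1{2\Lambda^2}\bigr)<0.6\mu=\eta_t$.

The clipping is therefore never active, and the orbit is a true Adam orbit.

Finally, $m_N=(w_{N-1}-w_N)/k_N$ and $|w_{N-1}|<0.6w_N$ give $-2\mu w_N\le m_N\le0$. Thus $x_N\in B$. An earlier return is excluded by (P1) for $t\le t_0$, and by $|w_t|\le0.6\mu<s_1$ afterwards. ∎

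**Step 6.** *Cycles.* Take $N_1,\dots,N_r\ge N_0$, and let $F_1,\dots,F_r$ be the corresponding functions for $\ell=\infty$. Put $\chi_i=1$ if $F_i=1$ on the face $w=s_2$, and $\chi_i=-1$ otherwise.

We define a continuous map $(x^i)\mapsto(\hat x^i)$ of $B^r$ into itself, with indices taken modulo $r$. Let $\hat w^i$ be
$$w^i-\chi_i\bigl(F_i(x^i)-w^{i+1}\bigr),$$
clamped to $[s_1,s_2]$. Let $\hat m^{i+1}$ and $\hat v^{i+1}$ be the first two components of $\bar T^{N_i}(x^i)$, clamped to $[-2\mu\hat w^{i+1},0]$ and $[0,\mu^2]$ respectively.

Brouwer's theorem gives a fixed point. By Lemma 1(a), a component $x^i$ on a face would be moved off that face. So $s_1<w^i<s_2$, and hence $F_i(x^i)=w^{i+1}$. By Lemma 1(b) the other clamps are inactive, and $\bar T^{N_i}(x^i)=x^{i+1}$.

This is a cycle whose successive return times to $B$ are exactly $N_1,\dots,N_r$. For $r=1$ its minimal period is $N_1$. The number of solutions of $\bar T^N(x)=x$ is at least the number of compositions of $N$ into parts $\ge N_0$, which grows exponentially.

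*Arbitrary return times.* Call a path in $B$ that joins the two faces a *crossing*. Along a crossing, $F$ takes the values 0 and 1. So on some compact subinterval it stays in $[s_1,s_2]$ and takes the values $s_1$ and $s_2$ at the ends. By Lemma 1(b), this subpath is a crossing again after $N$ steps. Repeating the argument gives nested compact intervals. Thus every crossing, at any clock time $\ell\ge\ell_0$, contains a point with any prescribed infinite sequence of return times $\ge N_0$.

*Entropy.* Take $\ell=\infty$ and all sequences of return times in $\{N_0,N_0+1\}$. The closure of the union of the resulting orbits is compact and forward invariant. By (P1), compactness and Lemma 1(b), these orbits keep a fixed positive distance from $B$ between returns. The $2^r$ choices of the first $r$ return times therefore give orbits that are uniformly separated within $r(N_0+1)$ steps. The topological entropy is at least $\ln2/(N_0+1)$.

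*Zero initial moments.* Assume also $K\sqrt{1-\gamma}\ge6$. Then $1/\sigma_t(0)\ge6$ for all $t\ge1$. Start from $(0,0,w_0)$ at clock time 0, and clip as in (11), now at the level $1.2\mu\,2^{t-N}$ for all $0\le t<N$.

Then $v_t\le\mu^24^{t-N}$ for $t\le N$. For large $N$ it follows that $k_t\ge5$ for $1\le t<\ell_0$, and $k_t\ge0.9/\mu$ for $\ell_0\le t\le N$. Since $m_0=0$, property (G) applies from $t=1$ whenever $w_0\ne0$. Its growth factor is at least 2 throughout, and at least $\Lambda$ at the times $N-1$ and $N$.

So $w_N$ is an odd continuous function of $w_0$ with $|w_N|\ge|w_0|$, and it takes every real value. If $w_N\in[s_1,s_2]$, then
$$|m_N|\le\frac1{2\Lambda},\qquad|m_t|\le2^{t-N}\Lambda^{-2}\quad(t<N).$$
These bounds show that the clipping is inactive. As in Lemma 1, $x_N\in B$, and this is the first visit. Some interval of values $w_0$ therefore gives a crossing at time $N$, to which the preceding argument applies.

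**Step 7.** The next lemma does not require (S), nor stability of the cycle.

**Lemma 2.** *Let $(\bar x_t)$ be a nonzero cycle of the scalar map $\bar T$, of period $N$. For every large $\ell$ there is a solution $(x_t)_{t\ge\ell}$ of the bias-corrected iteration such that $x_t-\bar x_t\to0$ exponentially.*

*Proof.* On the cycle $v>0$, so all maps involved are smooth near it. The difference $\xi_t=x_t-\bar x_t$ must satisfy
$$\xi_{t+1}=J_t\xi_t+g_t(\xi_t),$$
where $J_t$ is the Jacobian of $\bar T$ at $\bar x_t$. These matrices are periodic and invertible. Also $g_t(0)=O(\rho^t)$, and $g_t$ has Lipschitz constant $O(a+\rho^t)$ on a small ball of radius $a$.

Choose $\lambda\in(\rho,1)$ such that no Floquet multiplier has modulus $\lambda^N$, and use the norm $\sup_{t\ge\ell}\lambda^{-t}|\xi_t|$. The operator $\xi\mapsto(\xi_{t+1}-J_t\xi_t)_t$ has a right inverse $G$ whose norm is bounded independently of $\ell$. It is given by variation of constants, summed from $\ell$ for the multipliers of modulus below $\lambda^N$ and from infinity for the others. For large $\ell$, the map $\xi\mapsto G\bigl((g_t(\xi_t))_t\bigr)$ is a contraction of the unit ball. Its fixed point is the required solution. ∎

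For every $K>k_*$ there is $a>0$ with $\sigma(a^2/(1-\gamma))=1/k_*$. The states $\bigl(\mp\frac a{1+\beta},\frac{a^2}{1-\gamma},\pm a\bigr)$ form the 2-cycle of [3] and [7, Proposition 3.1]. Lemma 2 thus gives the 2-limit-cycles of [3] for all $K>k_*$, with no exceptional value of $c$.

**Step 8.** Fix any $\beta\in(0,1)$. To verify (S), we first study the uncorrected system (1) in the limit $\gamma=1$, $\delta=0$, started at $(0,0,s)$ with $s>0$.

*The second moment has a finite limit.* We have $w_1=s-1$ and $v_2=s^2+(1-s)^2\ge\frac12$, and $v_t$ is nondecreasing. So for $t\ge2$ we have $k_t\le\sqrt2<k_*$, and $d_t$ is positive and nondecreasing. For $t\ge3$, (10) gives
$$w_t^2+\frac{q_t^2}{d_t}\le w_{t-1}^2+\beta^2\frac{q_{t-1}^2}{d_{t-1}} .$$
Hence $\sum q_t^2/d_t<\infty$, and so $\sum k_tq_t^2<\infty$. By (4),
$$2w_{t-1}=q_t-\beta q_{t-1}+\frac{q_t+\beta q_{t-1}}{d_t}.$$
Since $k_t$ is nonincreasing, this gives $\sum k_tw_{t-1}^2<\infty$. Now $\sqrt{v_t}-\sqrt{v_{t-1}}\le k_tw_{t-1}^2$, an estimate familiar from AdaGrad. Therefore $v_t$ has a finite limit $v_\infty(s)$.

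The limit of $k_t$ lies in $(0,k_*)$, where $A(k)$ has spectral radius below 1. So $(m_t,w_t)\to0$.

*The decay survives perturbation.* Fix $s$. Choose a norm on $\mathbb C^2$ with $|w|\le\|(m,w)\|$, a number $\lambda<1$ and a small $a>0$ such that
$$\|A(1/\sigma(v))\|\le\lambda\qquad\text{for all complex }v\text{ with }|v-v_\infty(s)|\le a\text{ and all }\delta\in[0,a].$$
Choose $t'$ with
$$|v_{t'}-v_\infty(s)|<a/3,\qquad\|(m_{t'},w_{t'})\|^2<(1-\lambda^2)a/3 .$$
These two inequalities persist for $(x_0,\gamma,\delta)$ near $((0,0,s),1,0)$. For $\gamma=1$ and $\delta=0$ they also persist for nearby complex $s$. For $t\ge t'$,
$$|v_t-v_{t'}|\le(1-\gamma)t\,|v_{t'}|+\sum_{t'\le i<t}|w_i|^2 .$$
Induction on $t$ gives constants $M,a'>0$ such that, for all these nearby data,
$$|m_t|+|w_t|\le M\lambda^t\qquad\text{as long as }(1-\gamma)t\le a'. \tag{13}$$

*Choice of the box.* By (13), $v_\infty(s)=\sum_tw_t(s)^2$ is locally a uniform limit of holomorphic functions. It is therefore real analytic on $(0,\infty)$. Since $v_\infty(s)\ge s^2$ is unbounded, it is not constant on any interval.

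Choose $0<s_1<s_2<\beta/(1+\beta)$ with $v_\infty(s_1)\ne v_\infty(s_2)$. Label these two points $s_\pm$, and choose $V$, so that
$$v_\infty(s_-)<V<v_\infty(s_+).$$
Choose $p\ge11$ with $v_p(s_+)>V$, and put $t_0=\lceil(1-\gamma)^{-1/2}\rceil$.

Let $(\mu,\gamma)\to(0,1)$ with $\delta\le\mu/10$. By compactness of $[s_1,s_2]$, a bound (13) eventually holds uniformly for $x_0\in B$ and $t\le t_0$. We check the three conditions.

- (S1) eventually holds, because $v_t\ge\gamma^{t_0}v_2$ for $2\le t\le t_0$, $\gamma^{t_0}\to1$, and in the limit $v_2\ge(1-s_2)^2>(1+\beta)^{-2}$.
- (S3) eventually holds on $B_+$ by continuity. On $B_-$, the quantity $\gamma^{-t}v_t=v_0+\sum_{i<t}\gamma^{-i-1}w_i^2$ is nondecreasing in $t$. At $t=t_0$ it tends uniformly to $v_\infty(s_-)<V$, by dominated convergence.
- Now fix such a small $\mu$. The left side of (S2) is $O(\lambda^{t_0})=o((1-\gamma)^{3/2})$, so (S2) holds for $\gamma$ close enough to 1.

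Steps 4–8 prove the following theorem.

**Theorem 2.** *Let $f(w)=\frac12cw^2$, and consider variant (I) or (O). For every $\beta_1\in(0,1)$ there is $\bar\beta<1$ with the following property. If $\bar\beta<\beta_2<1$ and $K=\alpha c(1-\beta_1)/\bar\varepsilon$ exceeds a bound depending only on $\beta_1$ and $\beta_2$, then there are an integer $N_0$ and a compact set $B$ of states with $w>0$ such that:*

*(a) Adam without bias correction has a cycle of minimal period $N$ for every $N\ge N_0$. Each of these cycles is the limit of a solution of the bias-corrected iteration, defined for all large $t$.*

*(b) The number of solutions of $\bar T^N(x)=x$ grows at least exponentially in $N$, and $\bar T$ has positive topological entropy on a compact forward invariant set.*

*(c) For every sequence of integers $N_1,N_2,\ldots\ge N_0$ there is $w_0$ such that Adam with bias correction, started at $t=0$ from $m_0=v_0=0$ and $w_0$, is in $B$ exactly at the times $N_1,\ N_1+N_2,\ N_1+N_2+N_3,\ \ldots$*

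## 5 Numerical Bounds: The Default Hyperparameters

Step 8 gives no explicit constants. We now verify (S) in both variants for $\beta=0.9$, $\gamma=0.999$ and every $\delta\le10^{-4}$. We take
$$\mu=10^{-3},\quad s_1=0.02,\quad s_2=0.5,\quad p=11,\quad t_0=550,\quad V=3.2,$$
and let $B_+$ be the face $w=0.02$.

*A decay estimate.* Put $b=\sqrt\beta$, $k_\pm=(1\pm b)^2$ and $r(k)=(k-k_-)/(k_+-k)$. Define
$$U_t=(m_{t+1}-bm_t)^2+r(k_t)(m_{t+1}+bm_t)^2 .$$
The identity
$$(X-bY)^2+r(k)(X+bY)^2=(1+r(k))\bigl(X^2-(1+\beta-k)XY+\beta Y^2\bigr)$$
and (9) give
$$U_t=\beta\bigl[(m_t-bm_{t-1})^2+r(k_t)(m_t+bm_{t-1})^2\bigr]. \tag{14}$$
On $[\frac14,1.9]$ we have $\frac1{16}\le r\le1$ and $0<k\,r'(k)/r(k)<3$. By (3), $k_t\le k_{t-1}/\sqrt\gamma$. So if $k_{t-1}$ and $k_t$ lie in this interval, then
$$U_t\le\beta\gamma^{-3/2}U_{t-1}\le0.902\,U_{t-1}. \tag{15}$$
Furthermore $w_t=\frac{1+b}2(m_{t+1}-bm_t)+\frac{1-b}2(m_{t+1}+bm_t)$. For $k_t\in[\frac14,1.9]$, the Cauchy–Schwarz and triangle inequalities give
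$$w_t^2\le\tfrac14(k_++16k_-)U_t\le0.96\,U_t,\qquad2b|m_t|\le5\sqrt{U_t}. \tag{16}$$

*Conditions (S1) and (S2).* Let $x_0\in B$ and $s=w_0$. Then
$$0.9982s\le m_1\le s,\qquad s\le\sigma(v_1)\le\sqrt{s^2+\mu^2}+\delta .$$
Hence $w_1=s-\omega$ with $0.992\le\omega\le1$, and $\omega\ge0.997$ if $s=0.5$. It follows that $0.49\le v_2\le1$, that $r(k_2)\le0.61$, and that $|m_2\pm bm_1|\le1$. By (14), $U_2\le1.45$.

For $2\le t\le550$ we have $v_t\ge0.49\cdot0.999^{548}>0.28$. So $k_t<1.9$, which is (S1). By induction with (15) and (16),
$$v_t\le1+\frac{0.96\cdot1.45}{0.098}<15.3,\qquad k_t\ge\frac14\qquad(2\le t\le550).$$
Thus $U_{550}\le1.45\cdot0.902^{548}<10^{-24}$. The left side of (S2) is below $5\cdot10^{-11}$, and the right side exceeds $3\cdot10^{-10}$.

*Condition (S3).* Table 1 encloses all orbits from the two faces. The rows $t=1$ follow from the bounds above. Each later row follows from the previous one by
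$$m_t=0.9m_{t-1}+w_{t-1},\qquad v_t=0.999v_{t-1}+w_{t-1}^2,$$
$$\frac1{\sqrt{v_t}+10^{-4}}\le k_t\le\frac1{\sqrt{v_t}},\qquad w_t=(1-k_t)w_{t-1}-0.9k_tm_{t-1},$$
with every interval rounded outward. The last expression is affine in each variable, so its extreme values occur at interval endpoints.

**Table 1.** Enclosures for the orbits from the two faces.

| face | $t$ | $m_t$ | $v_t$ | $k_t$ | $w_t$ |
|---|---|---|---|---|---|
| $B_+$ | 1 | [0.019, 0.020] | [0, 0.001] | | [−0.980, −0.972] |
| | 2 | [−0.963, −0.954] | [0.944, 0.962] | [1.019, 1.030] | [0, 0.012] |
| | 3 | [−0.867, −0.846] | [0.943, 0.962] | [1.019, 1.030] | [0.874, 0.893] |
| | 4 | [0.093, 0.132] | [1.705, 1.759] | [0.753, 0.766] | [0.787, 0.809] |
| | 5 | [0.870, 0.928] | [2.322, 2.412] | [0.643, 0.657] | [0.191, 0.235] |
| | 6 | [0.974, 1.071] | [2.356, 2.465] | [0.636, 0.652] | [−0.479, −0.412] |
| | 7 | [0.397, 0.552] | [2.523, 2.692] | [0.609, 0.630] | [−0.785, −0.694] |
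| | 8 | [−0.428, −0.197] | [3.002, 3.306] | [0.549, 0.578] | [−0.627, −0.499] |
| $B_-$ | 1 | [0.499, 0.500] | [0.250, 0.251] | | [−0.500, −0.497] |
| | 2 | [−0.051, −0.047] | [0.496, 0.501] | [1.412, 1.420] | [−0.431, −0.427] |
| | 3 | [−0.477, −0.469] | [0.677, 0.687] | [1.206, 1.216] | [0.138, 0.149] |
| | 4 | [−0.292, −0.273] | [0.695, 0.709] | [1.187, 1.200] | [0.473, 0.488] |
| | 5 | [0.210, 0.243] | [0.918, 0.947] | [1.027, 1.044] | [0.235, 0.258] |

On $B_+$,
$$v_{11}\ge0.999^2\,(0.999\cdot3.002+0.499^2)>3.24>(1+\mu)V .$$
On $B_-$ we have $|m_5-bm_4|=|w_4-(b-\beta)m_4|\le0.503$ and $|m_5+bm_4|\le0.07$, so $U_4\le0.26$. Also $v_6\le1.013$. By (15) and (16), for all $t\le550$,
$$\gamma^{-t}v_t\le1.013\,\gamma^{-6}+\sum_{i\ge6}\gamma^{-i-1}\cdot0.96\cdot0.26\cdot0.902^{\,i-4}<3.13<V .$$
This proves (S3). The condition $K\sqrt{1-\gamma}\ge6$ also holds, so Steps 4–7 give the following result.

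**Theorem 3.** *For $(\beta_1,\beta_2)=(0.9,0.999)$, all conclusions of Theorem 2 hold in both variants whenever $K\ge10^4$. In particular, they hold for the algorithm of Kingma and Ba with its default values $\alpha=10^{-3}$ and $\varepsilon=10^{-8}$, on $f(w)=\frac12cw^2$ for every $c\ge1$.*

## 6 Conclusion and Discussion

Under the restriction on $\beta_2$ in Theorem 1, the local bound of [2] is the exact boundary of global convergence on quadratics. This confirms the experimental observation of [3] in every dimension, and it shows that no nontrivial cycle coexists with a stable minimizer. The remark after Theorem 1 shows that some restriction on $\beta_2$ is necessary.

Far above the boundary, the 2-cycle of [3] is one of infinitely many cycles. At the default hyperparameters, the initial weight alone can produce any sequence of sufficiently long gaps between spikes, even on $\frac12w^2$.

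Some questions remain open. We do not claim that the orbits of Theorem 2 are attracting or that they fill a set of positive measure. The statement about almost all orbits in Theorem 1(b) concerns the full state space, not the slice $m_0=v_0=0$. Finally, the bound $K\ge10^4$ is not optimized and does not cover the first experiment of [3], where $K=10$. We do not know the smallest $K$ at which the entropy is positive.

## References

1. D. P. Kingma, J. Ba: Adam: A method for stochastic optimization. ICLR (2015).
2. S. Bock, M. Weiß: A proof of local convergence for the Adam optimizer. IJCNN (2019).
3. S. Bock, M. Weiß: Non-convergence and limit cycles in the Adam optimizer. arXiv:2210.02070.
4. A. Belotto da Silva, M. Gazeau: A general system of differential equations to model first-order adaptive algorithms. JMLR 21 (2020).
5. S. Dereich, A. Jentzen, A. Riekert: Sharp higher order convergence rates for the Adam optimizer. arXiv:2504.19426.
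6. K. Loh, J. D. Mireles James, M. Tao, Z. Xu: The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078.
7. Y. Fong, H. Yang: Adam at the edge of stability: Adaptive feedback, provable oscillation, and gradient reversal. arXiv:2608.20638.
8. J. D. Lee, M. Simchowitz, M. I. Jordan, B. Recht: Gradient descent only converges to minimizers. COLT (2016).
9. J. Moser: Stable and Random Motions in Dynamical Systems. Princeton University Press (1973).
10. P. Zgliczyński, M. Gidea: Covering relations for multidimensional dynamical systems. J. Differential Equations 202 (2004).
11. D. Papini, F. Zanolin: On the periodic boundary value problem and chaotic-like dynamics for nonlinear Hill's equations. Adv. Nonlinear Stud. 4 (2004).
12. A. Barakat, P. Bianchi: Convergence and dynamical behavior of the ADAM algorithm for non-convex stochastic optimization. arXiv:1810.02263.
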